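# Bandit Learning with Delayed Impact of Realized Actions

Claude

*Autonomous unpublished manuscript*

## Abstract

In the delayed-impact bandit of Tang, Ho and Liu, the mean reward of an arm is an unknown Lipschitz function of a discounted average of the probabilities assigned to it, and the regret grows like $T^{2/3}$. The motivating applications, however, concern how often a group was actually served. We determine how far the regret improves when the same average is taken over realized activations. For every discount factor $\gamma\in(0,1)$, with $K$ arms and $T\ge K$ rounds, the minimax regret against the best fixed policy is
$$\Theta_\gamma\big(\sqrt{KT}\,\ln^{1/4}(eT/K)\big).$$
The lower bound rests on a separation lemma for biased Bernoulli convolutions that holds at every contraction ratio, despite overlaps. We also show that the effective memory length enters through its fourth root, that the rate persists for unknown impact functions, and that any positive weight on the assigned probabilities restores a lower bound with exponent $2/3$.

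## 1 Introduction

Repeated decisions about groups of people change the groups themselves. Tang, Ho and Liu [16] model this as a bandit problem. An institution chooses a probability for each group, groups are served at random with these probabilities, and the reward from a group depends on a discounted average of its past probabilities. They give a regret bound of $\tilde O(KT^{2/3})$ and state a lower bound with the same exponent.

In that model, a group responds to the *announced* policy, whether or not the group is served. In the applications of [16], it is at least as natural for the group to respond to the *realized* decisions:

- The finances of a community depend on the loans that were granted.
- Crime in a district depends on the patrols that took place.

The two kinds of impact have the same expectation, so one might expect the same regret. Under realized impact, the unknown rewards still form a full Lipschitz class, and for $\gamma\ge1/2$ the possible impacts still fill an interval.

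We show that the minimax regret under realized impact has order $\sqrt{KT}\ln^{1/4}(eT/K)$. The exponent $2/3$ therefore improves to $1/2$, but the classical rate $\sqrt{KT}$ is out of reach for every positive discount factor. The result also applies to the unchanged dynamics of [16] when the benchmark is the best fixed lottery over arms (Remark 3.4).

**Related work.** The model and the division of time into approaching and estimation stages come from [16]. The exponent $2/3$ there is that of Lipschitz bandits [9]. Our regret is a policy regret in the sense of [1], with randomized comparators.

The closest models with realized impact are tallying bandits, where rewards depend on the last $m$ pulls and the comparator is the best action sequence. For unweighted counts, Malik, Li and Singh [11] prove bounds of $\tilde O(mK\sqrt T)$ and $\tilde\Omega(\sqrt{mKT})$. For weighted counts, Malik et al. [10] prove a lower bound exponential in $m$, and obtain $\tilde O(\sqrt{KT}+mK)$ when repeating one arm is optimal. Khosravi et al. [8] study a single hidden state with geometric decay. Lower bounds against the best sequence do not imply lower bounds against a fixed policy, and we do not assume that one arm is optimal.

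Sharing samples among randomized policies is the subject of bandits with mediator feedback [5, 12, 13]. For a finite policy set $\Pi$, McMahan and Streeter [12] obtain regret $O(\sqrt{ST\ln|\Pi|})$, where $S=\sum_x\max_{\pi\in\Pi}\pi(x)$. For $n$ Bernoulli trials, $S$ has order $\sqrt n$ [14], which suggests our fourth root. These bounds assume that each round starts afresh, and they lose a logarithm that is larger than the factor we want to identify. Our algorithm combines this idea with doubly robust estimation [4] and an analysis in the style of MOSS [2].

Our lower bounds use the change-of-measure argument of [3]. The new ingredient is Lemma 5.2, on Bernoulli convolutions. For $\gamma>1/2$ these laws are sensitive to the arithmetic of $\gamma$: the unbiased one is singular for some $\gamma$ [6] and absolutely continuous for almost every $\gamma$ [15]. Our argument treats all $\gamma$ alike.

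## 2 Problem Setting

Throughout, $T\ge K\ge2$ and $\gamma\in(0,1)$ are known, and
$$H=\frac1{1-\gamma},\qquad \ell=\ln\frac{eT}{K},\qquad n=\lceil H\ell\rceil .$$
Note that $\gamma^n\le e^{-\ell}\le K/T$. The letters $c,C$ denote positive universal constants that may change from line to line.

**Action space.** In round $t$ the learner chooses a *meta arm* $\mathbf p(t)$ in the simplex $\mathcal P=\Delta([K])$. Base arm $k$ is activated with probability $p_k(t)$, and $a_k(t)\in\{0,1\}$ is its activation indicator. The arms may be activated independently, or exactly one arm may be drawn from $\mathbf p(t)$. All our results hold under both conventions.

**Delayed impacts of actions.** The *realized impact* on arm $k$ is
$$f_k(t)=\frac{\sum_{s\le t}\gamma^{t-s}a_k(s)}{\sum_{s\le t}\gamma^{t-s}}.\tag{1}$$
The model of [16] has $p_k(s)$ in place of $a_k(s)$.

Let $\Omega=\{0,1\}^{\mathbb N}$. The *record* $\omega^k(t)\in\Omega$ lists the activations of arm $k$ backwards in time, extended periodically: its $i$-th digit is $a_k(t-(i\bmod t))$, for $i\ge1$. Summing a geometric series shows that an activated arm has impact $f_k(t)=\phi(\omega^k(t))$, where
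$$\phi(\omega)=(1-\gamma)\Big(1+\sum_{i\ge1}\gamma^i\omega_i\Big).$$

Call $F:\Omega\to[0,1]$ *fading* if $|F(\omega)-F(\omega')|\le\gamma^{j+1}$ whenever $\omega$ and $\omega'$ share their first $j\ge0$ digits. The function $\phi$ is fading. In the *general model*, an activated arm has impact $F_k(\omega^k(t))$ for an unknown fading function $F_k$. Model (1) is the case $F_k=\phi$.

**Rewards and regret.** The learner observes the activations and a reward $Y_k(t)\in[0,1]$ for each activated arm. Given the past and the current activations, this reward has mean $r_k(f_k(t))$, where $r_k:[0,1]\to[0,1]$ is unknown and $1$-Lipschitz. The regret is
$$\mathrm{Reg}(T)=\sup_{\mathbf p\in\mathcal P}\mathbb E_{\mathbf p}\sum_{t,k}a_k(t)Y_k(t)-\mathbb E\sum_{t,k}a_k(t)Y_k(t),$$
where $\mathbb E_{\mathbf p}$ refers to playing $\mathbf p$ in every round. We write $\mathfrak R$ for the minimax regret in model (1), and $\mathfrak R^{\rm gen}$ for that in the general model.

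Let $\mu_q$ be the law of i.i.d. Bernoulli$(q)$ digits, and write $\mu_q(\rho)=\int\rho\,d\mu_q$. Put
$$\rho_k=r_k\circ F_k,\qquad h_k(q)=\mu_q(\rho_k),\qquad U(\mathbf p)=\sum_kp_kh_k(p_k).$$
Each $\rho_k$ is fading, and $U(\mathbf p)$ is the steady-state reward of $\mathbf p$.

**Lemma 2.1.** *Let $\rho$ be fading.*

*(a) The map $q\mapsto\mu_q(\rho)$ is $H$-Lipschitz.*

*(b) If the first $j$ digits of a random $\omega$ are i.i.d. Bernoulli$(q)$, then $|\mathbb E\rho(\omega)-\mu_q(\rho)|\le\gamma^{j+1}$.*

*(c) If the learner commits to $\mathbf p$ for the next $L$ rounds, the conditional expected reward of those rounds is within $H$ of $L\,U(\mathbf p)$.*

*Proof.* For (a), couple $\mu_q$ and $\mu_{q'}$ so that each digit differs with probability $|q-q'|$, and use $|\rho(\omega)-\rho(\omega')|\le\sum_i\gamma^i\mathbf 1\{\omega_i\ne\omega'_i\}$. For (b), resample the later digits. For (c), part (b) bounds the error in the $j$-th committed round by $\sum_kp_k\gamma^j=\gamma^j$. ∎

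## 3 Overview of Main Results

Our main result determines the minimax regret for every fixed discount factor.

**Theorem 3.1.** *For every $\gamma\in(0,1)$ there are $c_\gamma,C_\gamma>0$ such that, for all $T\ge K\ge2$,*
$$c_\gamma\sqrt{KT}\,\ell^{1/4}\le\mathfrak R\le C_\gamma\sqrt{KT}\,\ell^{1/4}.$$

The intuition is as follows. At the accuracy relevant for regret, the reward depends on the last $\Theta(\ell)$ activations. That many coin flips can distinguish about $\sqrt\ell$ biases. Each base arm therefore behaves like $\sqrt\ell$ ordinary arms.

The next result describes the role of the memory length $H$.

**Theorem 3.2.** *(a) If $H\le(T/K)^{1/6}$, then*
$$c\sqrt{KT}\,H^{1/4}\le\mathfrak R\le C\sqrt{KT}\,(H\ell)^{1/4}.$$
*The lower bound holds for all $H\le(T/K)^{2/3}$.*

*(b) If $\gamma\ge1/2$ and $T/K$ exceeds a threshold depending only on $\gamma$, then*
$$c\sqrt{KT}\,(H\ell)^{1/4}\le\mathfrak R^{\rm gen}\le C\sqrt{KT}\,(H\ell)^{1/4}.$$

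The improvement of the exponent requires the impact to be entirely realized.

**Theorem 3.3.** *Let $\theta\in(0,1]$, and replace $a_k(s)$ in (1) by $\theta p_k(s)+(1-\theta)a_k(s)$. If $T/K$ exceeds a threshold depending only on $\gamma$ and $\theta$, the minimax regret is at least $c\,(\theta K/(H\ell))^{1/3}T^{2/3}$.*

**Remark 3.4.** In the original dynamics of [16], a learner can draw an arm from $\mathbf p$ and announce the corresponding vertex of $\mathcal P$. Call this a *lottery*. Its impact is exactly (1). Theorem 3.1 therefore also gives the minimax regret in those dynamics against the best fixed lottery. The upper bound follows by simulation. The lower bound holds even for learners that announce fractional meta arms, because the proof of Lemma 5.1 uses only that the learner's impacts are functions of its observed history.

## 4 Bandits with Realized Impact

Samples collected at one probability $p_k$ can be reweighted to evaluate all nearby probabilities. We do this with the likelihood ratio of the last $n$ activations. Consecutive windows overlap, so these weights are strongly correlated. We control the resulting variance by first subtracting a rough estimate of $\rho_k$.

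### 4.1 Reweighted UCB

Assume $T\ge32Kn^3$, since otherwise the bound below follows from $\mathrm{Reg}(T)\le T$. Set
$$\epsilon=n^{1/4}\sqrt{K/T}.$$
Then $\epsilon<1/4$ and $\gamma^n\le\min\{\epsilon,n^{-3}\}$.

**Rough estimate.** Let $d(\omega,\omega')=|\phi(\omega)-\phi(\omega')|$. Choose an $n^{-1/2}$-net $\mathcal N$ of $(\Omega,d)$, of size $Q\le2\sqrt n$. For each arm $k$ and each $\omega\in\mathcal N$, play vertices of $\mathcal P$ so that arm $k$ has the activations $\omega_n,\dots,\omega_1,1$, and keep the last reward. Repeat this $\lceil n\sqrt Q\rceil$ times and let $\bar y_{k,\omega}$ be the average. Define
$$\hat\rho_k(\omega)=\min\Big\{1,\ \min_{\omega'\in\mathcal N}\big(\bar y_{k,\omega'}+d(\omega,\omega')\big)\Big\}.$$
This function is $1$-Lipschitz for $d$, hence fading. The procedure takes $T_0\le4Kn^2Q^{3/2}$ rounds.

**Cells.** Let $x_0=\epsilon/H$, and iterate
$$x_{j+1}=\min\Big\{\tfrac12,\ x_j+\tfrac14\min\big((x_j/n)^{1/2},(x_j^3/n)^{1/4}\big)\Big\}$$
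until $1/2$ is reached. The points $x_j$ and $1-x_j$ partition $[0,1]$ into $J$ intervals, with shared endpoints assigned arbitrarily. The intervals containing $0$ and $1$ are *outer*, and the others are *inner*. A *cell* is a pair $\alpha=(k,I)$ of an arm and an interval.

**Blocks.** A block plays one meta arm $\mathbf p$ for $2n$ rounds. Its first $n$ rounds are the approaching stage and its last $n$ rounds are the estimation stage. The block *uses* the cell $(k,I)$ if $p_k\in I$, and then adds $np_k$ to the *mass* $N_\alpha$ of that cell. For each estimation round $t$, the cell stores the polynomial
$$Z_t(q)=a_k(t)\,\Lambda_t(q)\,\big(Y_k(t)-\hat\rho_k(\omega^k(t))\big).$$
Here $\Lambda_t\equiv1$ if $I$ is outer, and otherwise
$$\Lambda_t(q)=\prod_{s=t-n}^{t-1}\Big(\frac q{p_k}\Big)^{a_k(s)}\Big(\frac{1-q}{1-p_k}\Big)^{1-a_k(s)}.$$

**Indices.** Let $m_i=2^in$ and $B_i=\epsilon^{-1/2}m_i^{-3/4}$. The *level* of $\alpha=(k,I)$ is the least $i\ge0$ with $N_\alpha<m_i$. For $q\in I$, put $\mathrm{UCB}_k(q)=1$ at level $0$. At level $i\ge1$, put
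$$\hat h_k(q)=\mu_q(\hat\rho_k)+\frac1{N_\alpha}\sum_tZ_t(q),\qquad \mathrm{UCB}_k(q)=\hat h_k(q)+B_i,$$
where the sum runs over the polynomials stored in $\alpha$.

> **Algorithm 1: Reweighted UCB**
>
> 1. Compute $\hat\rho_1,\dots,\hat\rho_K$, and set all masses to zero.
> 2. Start a phase by choosing $\mathbf p$ to maximize $\sum_kp_k\mathrm{UCB}_k(p_k)$ over the grid $\mathcal P'=\mathcal P\cap(nT)^{-1}\mathbb Z^K$.
> 3. Play blocks with $\mathbf p$ until some cell changes level, then return to line 2. When fewer than $2n$ rounds remain, play arbitrarily.

**Theorem 4.1.** *In model (1), Algorithm 1 satisfies $\mathrm{Reg}(T)\le C(\sqrt{KT}\,n^{1/4}+Kn^3)$.*

The proof is in Appendix A. It shows that there are $O(K\sqrt n)$ cells, and that the estimation error is $O(N_\alpha^{-1/2}+\epsilon)$ uniformly over each cell.

### 4.2 Extension to General Impact Functions

Only the rough estimate uses the form of $\phi$. In the general model, let $d(\omega,\omega')=\gamma^i$, where $i$ is the first position at which the records differ. Each $\rho_k$ is $1$-Lipschitz for this metric. One record for each prefix of length $\lceil H\ln\sqrt n\rceil$ gives an $n^{-1/2}$-net, of size $Q\le2n^{H/2}$.

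**Theorem 4.2.** *In the general model, Algorithm 1 with this net satisfies*
$$\mathrm{Reg}(T)\le C\big(\sqrt{KT}\,n^{1/4}+Kn^3+Kn^2Q^{3/2}\big).$$

These two theorems give all the upper bounds of Section 3. For fixed $\gamma$, the additive terms are at most $K$ times a polynomial in $\ell$, so they are $o(\sqrt{KT})$ as $T/K\to\infty$. If $H\le(T/K)^{1/6}$, then $n^{11/4}\le C\sqrt{T/K}$, and so $Kn^3\le C\sqrt{KT}\,n^{1/4}$.

## 5 Matching Lower Bounds

Let $X_q$ be the steady-state impact of an activated arm played with probability $q$. With $\omega\sim\mu_q$, this is $F(\omega)$ when all arms share a fading function $F$, and $\theta q+(1-\theta)\phi(\omega)$ in the setting of Theorem 3.3.

An *$(M,\delta)$-packing* consists of $q_1,\dots,q_M\in[1/2,1]$ and closed sets $A_1,\dots,A_M\subset\mathbb R$, at pairwise distance at least $\delta$, such that $\mathbb P(X_{q_j}\in A_j)\ge1/2$ for every $j$. A packing provides $KM$ places in which to hide a reward.

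**Lemma 5.1.** *Suppose that an $(M,2\Delta)$-packing exists, that $M\ge32$, and that*
$$2\gamma^{T/2}\le\Delta\le\min\Big\{\frac14,\ \frac1{100}\sqrt{\frac{KM}T}\Big\}.$$
*Then the minimax regret is at least $\Delta T/32$. Without any of these assumptions, it is at least $\sqrt{KT}/32$.*

In model (1), $X_q$ is a rescaled biased Bernoulli convolution. For $\gamma<1/2$, one can recover the digits from $X_q$ and build a packing by counting them. For $\gamma>1/2$, many records give the same impact, and the digits cannot be recovered. The following lemma shows that a packing of the same order still exists.

**Lemma 5.2.** *Let $g=\lceil\ln3/\ln(1/\gamma)\rceil$ and $\lambda=\ln(8g+1)$. For every integer $\nu\ge11$, model (1) has an $(M,\delta)$-packing with*
$$M=\Big\lceil\frac{\sqrt\nu}{9\lambda\sqrt g}\Big\rceil,\qquad\delta=(1-\gamma)\gamma^{\nu g}.$$

The idea is to replace the digit count by the least number of steps $\pm(1-\gamma)\gamma^i$ needed to travel from $1$ to approximately $X_q$. This number depends on the impact alone. One digit changes it by at most one, so it is concentrated. A counting argument shows that its mean changes by order $\nu$ as $q$ moves from $1$ to $1/2$.

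Appendix B proves both lemmas and derives the lower bounds of Section 3.

## 6 Conclusion and Future Work

When groups respond to realized decisions, the regret of delayed-impact bandits improves to $\sqrt{KT}\ln^{1/4}(eT/K)$, and no further. Two questions about long memory remain open. As $\gamma\to1$, the bounds of Theorem 3.2(a) differ by $\ell^{1/4}$, and we do not know whether the discounted average is as hard as the worst fading function. We also do not know whether $\tilde O(\sqrt{KT}H^{1/4})$ is attainable for all $H\le(T/K)^{2/3}$.

## Appendix A: Proofs of Theorems 4.1 and 4.2

We may assume $T\ge T_0$, since otherwise $\mathrm{Reg}(T)\le T_0$. We use Burkholder's inequality [7, Theorem 2.11]: martingale differences $D_j$ for a filtration $(\mathcal H_j)$ satisfy
$$\mathbb E\max_i\Big|\sum_{j\le i}D_j\Big|^4\le C\,\mathbb E\Big(\sum_j\mathbb E\big[|D_j|^2\mid\mathcal H_{j-1}\big]\Big)^2+C\sum_j\mathbb E|D_j|^4.\tag{2}$$
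It extends to complex $D_j$ by taking real and imaginary parts.

Write $\mathbb E_t$ for expectation given the history at the start of round $t$, and $\mathbb E^b$ for expectation given the history at the start of block $b$. In both cases the history includes the chosen meta arm.

### Step 1: Bounding the error of the rough estimate

**Lemma A.1.** *The error $\eta_k=\|\hat\rho_k-\rho_k\|_\infty$ satisfies $\mathbb E\eta_k^4\le C/n^2$.*

*Proof.* Let $e_k=\max_{\omega\in\mathcal N}|\bar y_{k,\omega}-\rho_k(\omega)|$. Since $\rho_k$ is $1$-Lipschitz for $d$ and $\mathcal N$ is a net,
$$\rho_k-e_k\le\hat\rho_k\le\rho_k+e_k+2n^{-1/2}.$$
Each sample in $\bar y_{k,\omega}$ has conditional mean within $\gamma^{n+1}$ of $\rho_k(\omega)$. By (2), the average of the centered samples has fourth moment at most $C/(n^2Q)$. Summing over the net gives $\mathbb Ee_k^4\le C(\gamma^{4n}+n^{-2})\le C/n^2$. ∎

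### Step 2: Bounding the number of cells and the weights

**Lemma A.2.** *$J\le C\sqrt n$.*

*Proof.* Put $u_j=nx_j$. Then $u_0\ge\epsilon\ge e^{-n}$ and $u_j\le n/2$. Except at the last step,
$$u_{j+1}=u_j+\tfrac14\min(u_j^{1/2},u_j^{3/4}).$$
While $u_j\le4^{-8}$ we have $u_{j+1}\ge u_j^{7/8}$, so this range is left after $O(\ln(en))$ steps. A bounded number of further steps reaches $u_j\ge1$. From then on, $\sqrt{u_j}$ grows by at least $1/9$ per step. ∎

For an interval $I$, let $\Gamma_I\subset\mathbb C$ be the circle of radius $|I|$ about its midpoint.

**Lemma A.3.** *If block $b$ uses $(k,I)$, then $\mathbb E^b|\Lambda_t(z)|^4\le e^6$ for each of its estimation rounds $t$ and each $z\in\Gamma_I$.*

*Proof.* We may assume that $I$ is inner. Let $x$ be its distance from $\{0,1\}$, let $p=p_k$, and let $v=p(1-p)\ge x/2$. Since $|z-p|\le2|I|$, the definition of the intervals gives
$$|z-p|^2\le\frac v{2n},\qquad|z-p|^4\le\frac{v^3}{2n}.$$
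Under $\mathbb E^b$, the weight $\Lambda_t(z)$ is a product of $n$ independent copies of $1+\zeta$, where $\zeta=(z-p)(a-p)/v$ and $a$ is Bernoulli$(p)$. We have $\mathbb E\zeta=0$. Since $\mathbb E(a-p)^4\le\mathbb E(a-p)^2=v$, both $\mathbb E|\zeta|^2$ and $\mathbb E|\zeta|^4$ are at most $1/(2n)$. Finally,
$$|1+\zeta|^4\le1+4\operatorname{Re}\zeta+8|\zeta|^2+3|\zeta|^4,$$
so $\mathbb E|1+\zeta|^4\le1+6/n$. ∎

### Step 3: Bounding the estimation error uniformly over a cell

**Lemma A.4.** *For each cell $\alpha=(k,I)$ and each $i\ge1$, there is a random variable $\xi_{\alpha,i}\ge0$ with $\mathbb E\xi_{\alpha,i}^4\le Cm_i^{-2}$ such that, whenever $\alpha$ has level $i$ between blocks,*
$$\sup_{q\in I}|\hat h_k(q)-h_k(q)|\le4\epsilon+\xi_{\alpha,i}.$$

*Proof.* Consider only the blocks that use $\alpha$ and end with $N_\alpha<m_i$. Whether a block is of this kind is known at its start. All sums below run over these blocks or over their estimation rounds. Let $u_b\le n$ be the mass added by block $b$, so that $\sum_bu_b=\sum_tp_k(t)\le m_i$.

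*Bias.* Let $t$ be an estimation round of block $b$, and let $q\in I$. If $I$ is inner, multiplying by $\Lambda_t(q)$ changes the law of the preceding $n$ activations of arm $k$ to i.i.d. Bernoulli$(q)$. Lemma 2.1(b), applied to $\rho_k$ and $\hat\rho_k$, gives
$$\big|\mathbb E^bZ_t(q)-p_k(t)\,\mu_q(\rho_k-\hat\rho_k)\big|\le4\epsilon\,p_k(t),\tag{3}$$
even with $2\epsilon$ in place of $4\epsilon$. If $I$ is outer, the same argument gives the bound $2\epsilon$ with $\mu_{p_k(t)}$ in place of $\mu_q$. Since $|I|=\epsilon/H$, Lemma 2.1(a) then gives (3).

*Fluctuation at one point.* Define the polynomials
$$W_b(z)=\sum_{b'\le b}\ \sum_{t\in b'}\big(Z_t(z)-\mathbb E^{b'}Z_t(z)\big).$$
Fix $z\in\Gamma_I$ and omit it from the notation. With $V_b=\sum_{t\in b}\mathbb E_tZ_t$, the process $W_b$ is the sum of two martingales. One has differences $Z_t-\mathbb E_tZ_t$, indexed by rounds. The other has differences $V_b-\mathbb E^bV_b$, indexed by blocks.

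For the first martingale, $\Lambda_t$ is known at the start of round $t$, and $|Z_t|\le a_k(t)|\Lambda_t|$. The conditional second and fourth moments of a difference are therefore at most $p_k(t)|\Lambda_t|^2$ and $16p_k(t)|\Lambda_t|^4$. Cauchy–Schwarz and Lemma A.3 give
$$\Big(\sum_tp_k(t)|\Lambda_t|^2\Big)^2\le m_i\sum_tp_k(t)|\Lambda_t|^4,\qquad\mathbb E\sum_tp_k(t)|\Lambda_t|^4\le e^6m_i.$$
So the right side of (2) is at most $Cm_i^2$.

For the second martingale, $|\mathbb E_tZ_t|\le\eta_kp_k(t)|\Lambda_t|$, and $\eta_k$ is determined before the first block. Minkowski's inequality and Lemma A.3 give $\mathbb E^b|V_b|^4\le e^6\eta_k^4u_b^4$. The right side of (2) is then at most
$$C\,\mathbb E\Big[\eta_k^4\Big(\sum_bu_b^2\Big)^2\Big]\le Cn^2m_i^2\,\mathbb E\eta_k^4\le Cm_i^2,$$
by Lemma A.1. Thus $\mathbb E\max_b|W_b(z)|^4\le Cm_i^2$ for every $z\in\Gamma_I$.

*Uniformity.* Every $q\in I$ is at distance at least $|I|/2$ from $\Gamma_I$. By Cauchy's integral formula, $|W_b(q)|$ is at most twice the average of $|W_b|$ over $\Gamma_I$. Jensen's inequality now gives
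$$\mathbb E\max_b\sup_{q\in I}|W_b(q)|^4\le Cm_i^2.$$
Set $\xi_{\alpha,i}=(2/m_i)\max_b\sup_{q\in I}|W_b(q)|$. At level $i$ we have $N_\alpha\ge m_i/2$, so the lemma follows from (3). ∎

### Wrapping up

Masses grow deterministically within a phase, so the length of a phase is known at its start. Every phase but the last raises a level. The level of $\alpha$ is at most $1+\log_2(1+N_\alpha)$, and $\sum_\alpha N_\alpha\le T$. By concavity, there are at most $CKJ\ell$ phases.

Let $\mathbf p^*$ maximize $U$ over $\mathcal P'$. Each map $q\mapsto qh_k(q)$ is $2n$-Lipschitz, so $U(\mathbf p^*)\ge\max_{\mathcal P}U-2K/T$. Let $\mathbf p^b$ be the meta arm of block $b$. Applying Lemma 2.1(c) to the comparator and to each phase gives
$$\mathrm{Reg}(T)\le T_0+CKn^{3/2}+2n\,\mathbb E\sum_b\big(U(\mathbf p^*)-U(\mathbf p^b)\big).\tag{4}$$
With the indices computed at the start of the phase containing $b$,
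$$U(\mathbf p^*)-U(\mathbf p^b)\le\sum_kp_k^*\,(h_k-\mathrm{UCB}_k)(p_k^*)+\sum_kp_k^b\,(\mathrm{UCB}_k-h_k)(p_k^b).\tag{5}$$
All levels are the same at the start of that phase and at the start of block $b$.

Put $\kappa_i=\epsilon^2m_i$. This sequence doubles at each step, and $B_i=\epsilon\kappa_i^{-3/4}$. We use the inequality $(x-y)_+\le x^4/y^3$, valid for $x\ge0$ and $y>0$.

*The first sum in (5).* Let $\alpha$ be the cell of arm $k$ that contains $p_k^*$. It is not random. By Lemma A.4, in every phase
$$(h_k-\mathrm{UCB}_k)(p_k^*)\le5\epsilon+\sum_{i\ge1}\big(\xi_{\alpha,i}-\max(B_i,\epsilon)\big)_+.$$
The expectation of the series is at most
$$C\sum_i\frac{m_i^{-2}}{\max(B_i,\epsilon)^3}=C\epsilon\sum_i\min(\kappa_i^{1/4},\kappa_i^{-2})\le C\epsilon.$$
Since $\sum_kp_k^*=1$, the first sum contributes at most $C\epsilon T$ to (4).

*The second sum in (5).* A cell receives mass at most $2n$ from blocks that start at level $0$. It receives at most $m_i/2+n\le m_i$ from blocks that start at level $i\ge1$. By Lemma A.4, the contribution to (4) is at most
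$$6\epsilon T+2\sum_\alpha\Big(2n+\sum_{i\ge1}m_i\,\mathbb E(\xi_{\alpha,i}-\epsilon)_++\sum_{i\ge1}m_i(B_i-\epsilon)_+\Big).$$
The summands satisfy
$$m_i\,\mathbb E(\xi_{\alpha,i}-\epsilon)_+\le\frac C\epsilon\min(\kappa_i^{1/2},\kappa_i^{-1}),\qquad m_i(B_i-\epsilon)_+\le\frac{\kappa_i^{1/4}}\epsilon\mathbf 1\{\kappa_i<1\}.$$
Both series are therefore $O(1/\epsilon)$.

By Lemma A.2, $KJ/\epsilon\le CK\sqrt n/\epsilon=C\epsilon T$. Altogether,
$$\mathrm{Reg}(T)\le T_0+C(Kn^{3/2}+\epsilon T).$$
Since $\epsilon T=\sqrt{KT}\,n^{1/4}$ and $T_0\le4Kn^2Q^{3/2}$, both theorems follow. ∎

## Appendix B: Proofs of the Lower Bounds

### B.1 Proof of Lemma 5.1

Rewards are conditionally independent Bernoulli variables. In the null instance, every $r_k$ equals $1/2$. Instance $(k,j)$ changes only arm $k$, to
$$r_k(x)=\tfrac12+\big(\Delta-\operatorname{dist}(x,A_j)\big)_+,$$
which is $1$-Lipschitz.

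*The comparator.* Play a fixed meta arm with $p_k=q_j$. Given that arm $k$ is activated in round $t$, its impact can be coupled with $X_{q_j}$ to within $\gamma^t$. For $t>T/2$ this is at most $\Delta/2$. Each such round therefore gains at least $\frac12\cdot\frac12\cdot\frac\Delta2$ in expectation over the baseline $1/2$. The expected total reward is at least $T/2+\Delta T/16$.

*The learner.* Let $N_{k,j}\le T$ count the rounds in which arm $k$ is activated and $\operatorname{dist}(f_k(t),A_j)<\Delta$. In instance $(k,j)$, the learner's expected reward is at most $T/2+\Delta\,\mathbb E_{k,j}N_{k,j}$.

The open $\Delta$-neighborhoods of the sets $A_j$ are disjoint, so $\sum_{k,j}\mathbb E_0N_{k,j}\le T$ in the null instance. Choose $(k,j)$ with $\mathbb E_0N_{k,j}\le T/(KM)$. The reward laws of the two instances differ only in rounds counted by $N_{k,j}$. For $0\le x\le1/4$,
$$\mathrm{KL}\big(\mathrm{Ber}(\tfrac12)\,\|\,\mathrm{Ber}(\tfrac12+x)\big)=-\tfrac12\ln(1-4x^2)\le4x^2.$$
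By the chain rule, the divergence between the laws of the histories is at most $4\Delta^2T/(KM)$. Pinsker's inequality gives
$$\mathbb E_{k,j}N_{k,j}\le T\Big(\frac1{KM}+\Delta\sqrt{\frac{2T}{KM}}\Big)\le T\Big(\frac1{64}+\frac{\sqrt2}{100}\Big)\le\frac T{32}.$$
The regret is therefore at least $\Delta T/32$.

For the last assertion, raise one reward function to the constant $1/2+\Delta$, with $\Delta=\frac18\sqrt{K/T}$. The comparator always plays that arm. The same argument gives regret at least
$$\Delta T\big(1-1/K-\Delta\sqrt{2T/K}\big)\ge\Delta T/4=\sqrt{KT}/32.\qquad∎$$

### B.2 Proof of Lemma 5.2

Let $s=\nu g$, so that $\delta=(1-\gamma)\gamma^s$. For $\mathbf z\in\mathbb Z^s$, put $y_{\mathbf z}=1-(1-\gamma)\sum_{i=1}^sz_i\gamma^i$. Define
$$w(x)=\min_{\mathbf z\in\mathbb Z^s}\Big\{\|\mathbf z\|_1+\frac{|x-y_{\mathbf z}|}\delta\Big\},\qquad\psi(q)=\mathbb E\,w(X_q).$$
The function $w$ is $(1/\delta)$-Lipschitz. The coupling used for Lemma 2.1(a) shows that $\psi$ is continuous. Also $\psi(1)=w(1)=0$.

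**Step 1: Concentration for every bias.** Flipping digit $i$ moves $\phi(\omega)$ by $(1-\gamma)\gamma^i$. For $i\le s$, this move can be matched by changing $z_i$ by one, so $w$ changes by at most $1$. For $i>s$, the Lipschitz bound shows that $w$ changes by at most $\gamma^{i-s}$.

Reveal the digits one at a time. Given the earlier digits, the $i$-th difference of the Doob martingale of $w(X_q)$ takes two values whose distance obeys the same bound. Hence
$$\operatorname{Var}w(X_q)\le\frac14\Big(s+\sum_{i\ge1}\gamma^{2i}\Big)\le\frac s2.\tag{6}$$
The last step uses $\sum_{i\ge1}\gamma^{2i}\le\gamma/(1-\gamma)\le1/\ln(1/\gamma)\le g\le s$.

**Step 2: A large mean at bias $1/2$.** Condition on all digits except those in positions $g,2g,\dots,\nu g$. Suppose that two assignments to these $\nu$ digits first differ in position $ig$. Since $\gamma^g\le1/3$, their impacts differ by at least
$$(1-\gamma)\gamma^{ig}\Big(1-\sum_{j\ge1}3^{-j}\Big)\ge\frac\delta2.$$
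So $X_{1/2}$ is conditionally uniform on $2^\nu$ points that are $\delta/2$-separated. For any $y\in\mathbb R$, summing over the points on each side of $y$ and using $e^\lambda\ge9$ gives
$$\mathbb E\,e^{-\lambda|X_{1/2}-y|/\delta}\le2^{-\nu}\cdot\frac2{1-e^{-\lambda/2}}\le3\cdot2^{-\nu}.$$
Moreover,
$$\sum_{\mathbf z\in\mathbb Z^s}e^{-\lambda\|\mathbf z\|_1}=\Big(1+\frac2{e^\lambda-1}\Big)^s=\Big(1+\frac1{4g}\Big)^{\nu g}\le e^{\nu/4}.$$
Apply Jensen's inequality, and bound the maximum over $\mathbf z$ in $e^{-\lambda w}$ by the sum:
$$e^{-\lambda\psi(1/2)}\le\mathbb E\,e^{-\lambda w(X_{1/2})}\le3\cdot2^{-\nu}e^{\nu/4}\le e^{-\nu/3}.$$
The last inequality holds for $\nu\ge11$. Therefore $\psi(1/2)\ge\nu/(3\lambda)$.

**Step 3: Constructing the packing.** The definition of $M$ gives $3(M-1)\sqrt s\le\nu/(3\lambda)$. By the intermediate value theorem, there are $q_1,\dots,q_M\in[1/2,1]$ with $\psi(q_j)=3(j-1)\sqrt s$. Let
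$$A_j=\{x:\ |w(x)-\psi(q_j)|\le\sqrt s\}.$$
Chebyshev's inequality and (6) give $\mathbb P(X_{q_j}\in A_j)\ge1/2$. Values of $w$ on different sets differ by at least $\sqrt s\ge1$. Since $w$ is $(1/\delta)$-Lipschitz, the sets are at distance at least $\delta$. ∎

### B.3 Wrapping up: the lower bounds of Section 3

Write $\tau=T/K$, and note that $\gamma^{T/2}\le\gamma^\tau$. In the first three cases we take $\Delta=\frac1{100}\sqrt{M/\tau}$. Once its hypotheses are checked, Lemma 5.1 then gives regret at least $\sqrt{KMT}/3200$.

**Theorem 3.1.** Apply Lemma 5.2 with $\nu=\lfloor\ln\tau/(4g\ln(1/\gamma))\rfloor$. Then $\delta\ge(1-\gamma)\tau^{-1/4}$, and $M=\Theta_\gamma(\sqrt\ell)$ as $\tau\to\infty$. For $\tau$ above a threshold depending only on $\gamma$,
$$\nu\ge11,\qquad M\ge32,\qquad2\gamma^\tau\le\Delta\le\min\{1/4,\delta/2\}.$$
Hence $\mathfrak R\ge c_\gamma\sqrt{KT}\,\ell^{1/4}$. Below the threshold, $\ell$ is bounded in terms of $\gamma$, and the bound $\sqrt{KT}/32$ suffices.

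**Theorem 3.2(a).** The variable $X_q$ has mean $1-\gamma+\gamma q$ and variance at most $\gamma^2/(4H)$. Let $M=\lceil\sqrt H/6\rceil$ and $q_j=1-3(j-1)/\sqrt H$. Let $A_j$ be the interval of radius $\gamma/\sqrt H$ about $\mathbb EX_{q_j}$. By Chebyshev's inequality, this is an $(M,\gamma/\sqrt H)$-packing.

Suppose that $H\le\tau^{2/3}$ and that $H$ exceeds a large universal constant. Then $32\le M\le\sqrt H$, and
$$2\gamma^\tau\le2e^{-\tau^{1/3}}\le\Delta\le\frac1{100\sqrt H}\le\frac\gamma{2\sqrt H}.$$
Hence $\mathfrak R\ge c\sqrt{KT}\,H^{1/4}$. For bounded $H$, use $\sqrt{KT}/32$.

**Theorem 3.2(b).** Let $s=\lfloor\ln\tau/(4\ln(1/\gamma))\rfloor$, and give every arm the impact function
$$F(\omega)=\frac{\gamma^s}s\sum_{i=1}^s\omega_i.$$
It is fading, because it depends only on the first $s$ digits and takes values in $[0,\gamma^s]$. Now $X_q$ has mean $\gamma^sq$ and variance at most $\gamma^{2s}/(4s)$.

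Take $M=\lceil\sqrt s/6\rceil$, $q_j=1-3(j-1)/\sqrt s$, and intervals of radius $\gamma^s/\sqrt s$ about the means. This is an $(M,\gamma^s/\sqrt s)$-packing. Since $\gamma^s\ge\tau^{-1/4}$, the hypotheses of Lemma 5.1 hold for $\tau$ large in terms of $\gamma$. For $\gamma\ge1/2$ we have $\ln(1/\gamma)\le2/H$, so $s\ge H\ell/10$ for large $\tau$. Hence $\mathfrak R^{\rm gen}\ge c\sqrt{KT}\,(H\ell)^{1/4}$.

**Theorem 3.3.** Put
$$\Delta=\frac1{40}\Big(\frac\theta{n\tau}\Big)^{1/3},\qquad M=\Big\lceil\frac\theta{6n\Delta}\Big\rceil,\qquad q_j=1-\frac{3(j-1)\Delta}\theta.$$
For $\tau$ large in terms of $\gamma$ and $\theta$, we have $M\ge32$ and $\max\{2\gamma^\tau,\gamma^n\}\le\Delta\le1/4$.

Each $q_j$ is at least $1-1/(2n)$. Under $\mu_{q_j}$, the first $n$ digits are therefore all ones with probability at least $1/2$. On this event $\phi(\omega)\in[1-\Delta,1]$, and so
$$X_{q_j}\in A_j:=\big[1-(3j-2)\Delta,\ 1-(3j-3)\Delta\big].$$
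These intervals form an $(M,2\Delta)$-packing. Finally, $M/\tau\ge40^3\Delta^2/6\ge10^4\Delta^2$. Lemma 5.1 gives regret at least
$$\frac{\Delta T}{32}=\frac1{1280}\Big(\frac{\theta K}n\Big)^{1/3}T^{2/3},$$
and $n\le2H\ell$ completes the proof. ∎
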